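# A Nearly Linear Dimension Threshold for Correlated Play in Subjective Q-Learning Equilibria with Rectangular Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Q-learners that quantize a common state in different ways can use that state as a correlation device. We ask how much correlation is possible when every bin is an axis-parallel box. The setting is a discounted game on $[0,1]^d$ with at most $m$ actions per agent, bounded equicontinuous transition densities, and unique invariant densities bounded below. Fix the discount factor, the density bound, and a tolerance $\epsilon\le1/8$ on the average suboptimality of the agents' actions. We show that the dimension needed for every stationary correlated equilibrium to be a limit of approximate subjective Q-learning equilibria is of order $m$, up to a factor $\log^2m$. The upper bound does not depend on the number of agents. The lower bound uses order $m$ agents and tolerates an error of order $1/m$ in the outcome. It extends, in weaker form, to convex bins of controlled aspect ratio. A strict correlated equilibrium in which no recommended action is rare can be approximated by exact subjective equilibria. Finally, even for two agents, no fixed dimension suffices for all games and all tolerances.

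## 1 Subjective Equilibrium and the Geometry of Perceived States

A Q-learner facing a continuous state typically sorts the states into finitely many bins and treats the bin as a Markov state. When several agents do so, each fits a model that depends on the policies of all of them. A *subjective Q-learning equilibrium* is a profile in which every policy is optimal for the model its owner fits. The concept originates in Yongacoglu et al. (2024). It was formulated for general state spaces and agent-specific quantizers by Anonymous (n.d.), who proved existence and gave a conditional convergence theorem.

What behaviour can such an equilibrium produce? For a single agent, fine quantization gives near-optimal policies under continuity assumptions (Kara et al., 2023). For several agents who share one fine quantizer, equilibria of the quantized game are approximate Nash equilibria, again under continuity assumptions (Saldi et al., 2024). Anonymous (n.d.) appeals to this result when comparing subjective and objective equilibria. Agents who are unaware of each other, however, have no reason to share a quantizer.

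Once the quantizers differ, they act as information partitions in the sense of Aumann (1974). The benchmark is then correlated equilibrium, as in games with slightly incomplete information (Kajii & Morris, 1997). In a one-shot game, Aumann's construction produces any correlated equilibrium from suitable partitions, but the cells are arbitrary sets. The bins of a learner are meant to group similar states, and they are usually boxes or other convex sets. This is a substantial restriction. Each box must determine its owner's action while leaving just the right uncertainty about all other actions, and every agent's boxes must tile the same cube.

We show that the force of this restriction is governed by the dimension of the state relative to the number of actions.

Related work on learning includes Hamed et al. (2026), who study empirical evidence equilibria under weak coupling, and D'Andrea & Light (2026), who identify the correlation in the empirical play of adaptive tabular learners. In our setting the policies are fixed and the correlation comes from the bins. Obtaining one correlation from another without communication or leakage is also studied in cryptography (Agarwal et al., 2022), where the source is a given distribution. We know of no earlier bound on the dimension needed to implement correlated equilibria with boxes.

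**Contributions.** The positive results hold under Assumption 2.1, with constants depending on the discount factor and the density bound.

- Theorem 4.1 shows that if $d\ge C\epsilon^{-4}m\log^2m$, then every stationary correlated equilibrium is a limit of deterministic profiles with rectangular bins and average subjective suboptimality at most $\epsilon$. The number of agents is arbitrary.
- Theorem 4.2 controls the suboptimality in every bin, provided that recommended actions have probability at least $p$. For strict correlated equilibria it gives exact subjective equilibria. At fixed tolerance the dimension is of order $1/p$ up to logarithms, and the target is reproduced up to a prescribed error.
- Theorem 5.1 gives an obstruction for games with order $m$ agents, valid at every resolution, for boxes and for convex bins of controlled aspect ratio. With Theorem 4.1 it yields our main result, Theorem 5.2: for fixed $\epsilon\le1/8$, the threshold dimension for boxes lies between $m/64$ and $O(m\log^2m)$.
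- Theorem 5.3 shows that two agents can already require dimension of order $\log m/\log\log m$, at tolerance of order $m^{-1/2}$.

These results describe which equilibria exist. We make no claim about which of them a policy revision process selects.

## 2 Towards the Threshold: Subjective Q-Values under Fine Quantization

The state space is $\mathbb X=[0,1]^d$. Integrals, averages and null sets refer to Lebesgue measure unless stated otherwise. There are $N$ agents. Agent $i$ has an action set $\mathbb U^i$ with at most $m$ elements, where $m\ge2$, and a Borel cost $c^i:\mathbb X\times\mathbb U\to[-1,1]$, where $\mathbb U=\prod_i\mathbb U^i$. The discount factor is $\beta\in(0,1)$. A *joint policy* is a Borel map $\sigma:\mathbb X\to\mathcal P(\mathbb U)$.

**Assumption 2.1.** *The transition kernel has a Borel density $f(x'|x,u)\le K$, and the functions $f(\cdot|x,u)$ are equicontinuous. There is $\kappa>0$ such that, under every joint policy $\sigma$, the state has a unique invariant probability $\pi_\sigma$, whose density is at least $\kappa$.*

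The first sentence is the density condition of Anonymous (n.d., Assumption 4.1), with Lebesgue reference measure. The second holds, for example, if $f\ge\kappa$. Invariant densities are mixtures of the $f(\cdot|x,u)$, so they share their modulus of continuity $\omega$. Put

$$L=\frac1{1-\beta},\qquad A=1+2KL,\qquad (Tv)(x,u)=\int v(x')f(x'|x,u)\,dx'.$$

### 2.1 Subjective and Correlated Equilibria

A *profile* $\gamma$ assigns to each agent a finite partition of $\mathbb X$ into Borel bins of positive volume, and a policy $\gamma^i(a|x)$ that is constant on these bins. It induces the joint policy $\gamma(u|x)=\prod_i\gamma^i(u^i|x)$. Its *mesh* is the largest diameter of a bin. A bin is *rectangular* if it is a product of intervals.

Fix an agent $i$. For a table $Z(x,a)$ that is constant on that agent's bins, write

$$Z^{\min}(x)=\min_aZ(x,a),\qquad Z^\gamma(x)=\sum_a\gamma^i(a|x)Z(x,a).$$

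With $B^i(x)$ denoting the bin of $x$, define

$$(FZ)(x,a)=E_{\pi_\gamma}\Big[\sum_{u^{-i}}\gamma^{-i}(u^{-i}|X)\,(c^i+\beta TZ^{\min})(X,a,u^{-i})\ \Big|\ X\in B^i(x)\Big].\tag{1}$$

This is a $\beta$-contraction, and we denote its fixed point by $Q^i$. It is the subjective Q-function of Anonymous (n.d., Definition 3.1), with the average over the other agents' actions written out.

**Definition 2.1.** *The gap of agent $i$ is $g^i=(Q^i)^\gamma-(Q^i)^{\min}$. A profile is an exact subjective Q-learning equilibrium if all gaps vanish. It is an $\epsilon$-equilibrium if $g^i\le\epsilon$ everywhere for all $i$, and a mean $\epsilon$-equilibrium if $\int g^i\le\epsilon$ for all $i$.*

Let $V^i_\sigma$ be the true discounted cost under a joint policy $\sigma$, and let $G^i_\sigma=c^i+\beta TV^i_\sigma$. Both are bounded by $L$ in absolute value.

**Definition 2.2.** *A law $\mu\in\mathcal P(\mathbb U)$ is a correlated equilibrium with margin $\zeta\ge0$ for one-shot costs $(G^i)_i$ if*

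$$\sum_{u^{-i}}\mu(u^{-i}|a)\big[G^i(a,u^{-i})-G^i(a',u^{-i})\big]\le-\zeta\tag{2}$$

*whenever $\mu^i(a)>0$ and $a'\ne a$. A joint policy $\sigma$ is a stationary correlated equilibrium with margin $\zeta$ if this holds for $\sigma(\cdot|x)$ and $G_\sigma(x,\cdot)$ at almost every $x$. The margin is $0$ unless specified, and an equilibrium with positive margin is called strict.*

Recommendations here are private. The equilibria with public signals of Nowak & Raghavan (1992) are a special case.

We write $\gamma_k\to\sigma$ for convergence in the Young topology, that is, weak* convergence of $\gamma_k(u|\cdot)$ to $\sigma(u|\cdot)$ in $L^\infty$ for each $u$.

### 2.2 Comparison with True Continuation Costs

We use two elementary facts about a uniformly bounded sequence of functions $v_k$.

- If $v_k$ converges weak*, then $Tv_k$ converges uniformly. Indeed, the densities form a totally bounded subset of $C(\mathbb X)$.
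- If $E_k$ averages over the cells of partitions with vanishing mesh, then $E_kv_k-v_k\to0$ weak*. Indeed, $E_k$ is self-adjoint and tends strongly to the identity on $L^1$.

Given $\gamma_k\to\sigma$, let $\bar Q^i_k(x,a)$ be the average of $\sum_{u^{-i}}\gamma_k^{-i}(u^{-i}|\cdot)\,G^i_\sigma(\cdot,a,u^{-i})$ over $B^i_k(x)$. Let $\bar g^i_k$ be the gap computed from $\bar Q^i_k$ in place of $Q^i_k$.

**Lemma 2.1.** *Under Assumption 2.1, if $\gamma_k\to\sigma$ with vanishing mesh, then*

$$\|Q^i_k-\bar Q^i_k\|_\infty\le KL\min\Big\{\int g^i_k,\int\bar g^i_k\Big\}+o(1).\tag{3}$$

*In particular, each of the two integrals is at most $A$ times the other, up to $o(1)$.*

*Proof.* Drop the index $i$. Let $\bar F_k$ be the operator (1) with $Z^{\gamma_k}$ in place of $Z^{\min}$. It is also a $\beta$-contraction, and

$$\|F_kZ-\bar F_kZ\|_\infty\le K\int(Z^{\gamma_k}-Z^{\min}).$$

The function $\bar Q_k^{\gamma_k}$ is the bin average of $\sum_u\gamma_k(u|\cdot)G_\sigma(\cdot,u)$, so it converges weak* to $V_\sigma$. Hence $c+\beta T\bar Q_k^{\gamma_k}\to G_\sigma$ uniformly. On a bin of diameter $\Delta$, the Lebesgue and invariant averages of a function bounded by $L$ differ by at most $L\omega(\Delta)/\kappa$. Therefore $\|\bar F_k\bar Q_k-\bar Q_k\|_\infty\to0$.

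Contraction of $F_k$ and of $\bar F_k$ now gives, respectively,

$$(1-\beta)\|Q_k-\bar Q_k\|_\infty\le\|F_k\bar Q_k-\bar Q_k\|_\infty\le K\int\bar g_k+o(1),$$

$$(1-\beta)\|Q_k-\bar Q_k\|_\infty\le\|F_kQ_k-\bar F_kQ_k\|_\infty+o(1)\le K\int g_k+o(1).$$

The last assertion follows from $|g_k-\bar g_k|\le2\|Q_k-\bar Q_k\|_\infty$. □

**Remark 2.1.** The usual closed-graph argument confirms that Definition 2.2 is the right benchmark. Suppose that $\int g^i_k\to0$ for all $i$. The function $\gamma^i_k(a|\cdot)[\bar Q^i_k(\cdot,a)-\bar Q^i_k(\cdot,a')]$ is at most $\bar g^i_k$, and it converges weak* to $\sigma^i(a|\cdot)$ times the left side of (2). So $\sigma$ is a stationary correlated equilibrium.

## 3 Rectangular Bins as a Correlation Device

A *subcube* of a binary cube is obtained by fixing some of its coordinates. Cubes and subcubes carry the uniform distribution.

The next lemma is the key step. It constructs one pair of independent variables $(y,w)$ such that any prescribed relation between them holds, up to a constant, on the cells of some subcube partition. Its one-bit step is the syndrome device of Hamming codes, as used for write-once memories by Cohen et al. (1986). That extra dimensions can remove obstructions to tiling is also the theme of Gruslys et al. (2016).

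**Lemma 3.1.** *Let $H$ be a vector space over $\mathbb F_2$ with $n$ elements, and let $r\ge1$. On the binary cube of dimension $(2^r-1)n$ there is a uniformly distributed map $(y,w)$ into $\{0,1\}^r\times H$ with the following property. For every $\varphi:\{0,1\}^r\to H$, the cube can be partitioned into subcubes on each of which $y$ is uniform and $w+\varphi(y)$ is constant.*

*Proof.* We use induction on $r$. For $r=0$, take the one-point cube with $y$ empty and $w=0$. The partition property holds and $y$ is uniform, which is all that the next step uses.

Take two copies of the construction for $r-1$, with outputs $(y_0,w_0)$ and $(y_1,w_1)$, and take $n$ further bits $(t_h)_{h\in H}$. Set

$$\xi=\sum_ht_h\in\mathbb F_2,\qquad z=\sum_ht_hh\in H,\qquad y=(\xi,y_\xi),\qquad w=w_\xi+z.$$

The number of bits is $2(2^{r-1}-1)n+n=(2^r-1)n$. The vectors $(1,h)$ span $\mathbb F_2\times H$, so $(\xi,z)$ is uniform and independent of the two copies. Hence $(y,w)$ is uniform.

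Given $\varphi$, partition copy $e\in\{0,1\}$ according to $\varphi(e,\cdot)$. Choose one subcube from each partition, and let $k_e$ be the constant value of $w_e+\varphi(e,y_e)$ on it. Put $h^*=k_0+k_1$. Leave $t_{h^*}$ free, and fix all other bits $t_h$. As the choices vary, the resulting subcubes partition the whole cube.

On each of them $\xi,y_0,y_1$ are independent and uniform, so $y$ is uniform. Moreover,

$$w+\varphi(y)=k_\xi+z.$$

Flipping $t_{h^*}$ adds $h^*$ to both terms on the right, so their sum is constant. □

We now turn this into a profile. Let $q=2^r\ge2$ and $n=|H|$, and suppose that $d\ge qn$. Reading the first binary digit of each coordinate makes $y$ and $w$ functions on $[0,1]^d$. Subcubes become boxes with sides $1/2$ or $1$. Regard $y$ as an element of $\{0,\dots,q-1\}$.

Fix a *list* $\lambda:H\to\mathbb U$. For an agent $i$ and an action $a$, enumerate $\{h:\lambda^i(h)=a\}$ as $h_0,\dots,h_{n_a-1}$, following a fixed order on $H$. For $0\le j<n_a$, define

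$$S_{a,j}=\{x:\ w(x)=h_{(j+y(x))\bmod n_a}\}.\tag{4}$$

As $(a,j)$ varies, these $n$ sets partition $[0,1]^d$, and each has volume $1/n$.

Apply Lemma 3.1 with $\varphi(y)=h_{(j+y)\bmod n_a}$. The boxes on which the constant is zero partition $S_{a,j}$, and $y$ is uniform on each of them. Make these boxes bins of agent $i$, with action $a$.

Doing this for all $i,a,j$ gives a deterministic profile $\gamma_\lambda$ with rectangular bins. It has two properties:

- The joint action at $x$ is $\lambda(w(x))$.
- On any bin inside $S_{a,j}$, the law of the joint action is the empirical law of the cyclic window $\lambda(h_j),\dots,\lambda(h_{j+q-1})$, with indices taken modulo $n_a$.

Given one-shot costs $G^i$, the *excess* $e^i$ of a bin with action $a$ is the maximum over $a'\ne a$ of the bin average of $G^i(a,U^{-i})-G^i(a',U^{-i})$. We control it by sampling the list, in the manner of Lipton et al. (2003) and Babichenko et al. (2014).

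**Lemma 3.2.** *Let $|G^i|\le L$, let $\mu$ be a correlated equilibrium with margin $\zeta\ge0$, and draw the entries of $\lambda$ independently from $\mu$.*

*(a) If $n\ge mq$, then $E\int(e^i)^+\le4L\sqrt{(\log m)/q}$ for every $i$.*

*(b) Suppose that every positive marginal probability $\mu^i(a)$ is at least $p$, that $n\ge2q/p$, and that $0<t\le L$. Then all bins have excess at most $t-\zeta$, except with probability at most $2Nnm\exp(-qt^2/(8L^2))$.*

*Proof.* Fix $i$ and condition on $(\lambda^i(h))_h$. The entries with action $a$ are then independent with law $\mu(\cdot|a)$. A window gives each of them weight at most $\lceil q/n_a\rceil/q$, so the squared weights sum to at most $1/q+1/n_a$.

Each cost difference lies in $[-2L,2L]$ and has mean at most $-\zeta$. By Hoeffding's lemma, its centered window average is sub-Gaussian with variance proxy $4L^2(1/q+1/n_a)$. The positive part of the excess is bounded by the maximum of at most $m$ such variables, one of which is zero. Its expectation is thus at most

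$$2L\sqrt{2(1/q+1/n_a)\log m}.$$

Averaging with weights $n_a/n$ and using concavity gives $2L\sqrt{2(1/q+m/n)\log m}$. This proves (a).

In (b), each action in the support has $E[n_a]\ge2q$. Chernoff's bound gives $P(n_a<q)\le e^{-q/4}$. If $n_a\ge q$, every window for $a$ consists of $q$ independent entries. A given window average then exceeds $t-\zeta$ with probability at most $\exp(-qt^2/(8L^2))$. A union bound over agents, actions, windows and deviations finishes the proof. □

## 4 Existence of Correlated Subjective Equilibria in High Dimension

**Theorem 4.1.** *[Universality of Rectangular Bins] Let Assumption 2.1 hold, let $0<\epsilon\le1$, and suppose that*

$$d\ge C\epsilon^{-4}m\log^2m,\qquad C=2^{15}(AL)^4.$$

*Then, for any number of agents, every stationary correlated equilibrium $\sigma$ is the limit of deterministic mean $\epsilon$-equilibria with rectangular bins and vanishing mesh. The sides of each bin differ by a factor of at most two.*

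*Proof.* Let $q$ be the least power of two that is at least $64(AL)^2\epsilon^{-2}\log m$. Let $n$ be the least power of two that is at least $mq$. Then $qn\le2mq^2\le d$.

Put $\Phi(x)=(\sigma(\cdot|x),G_\sigma(x,\cdot))$, a bounded Borel map into a finite-dimensional space with the maximum norm. Divide $\mathbb X$ into cubes $B$ of side $1/k$. Choose points $x_B\in B$ at which the equilibrium inequalities hold, in such a way that

$$\alpha_k:=\sum_B\int_B|\Phi(x)-\Phi(x_B)|\,dx\to0.\tag{5}$$

This is possible because, for uniformly chosen points, the expected sum is at most twice the $L^1$ distance between $\Phi$ and its cube averages.

Divide each $B$ into $k^d$ congruent *small cubes*. Assign a list to each small cube, so that the frequency of every list within $B$ differs by at most $k^{-d}$ from its probability under independent sampling from $\sigma(\cdot|x_B)$. On a small cube with list $\lambda$, use a scaled copy of $\gamma_\lambda$. Call the resulting profile $\gamma_k$.

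The number of lists does not depend on $k$, and $w$ is uniform. So the average of $\gamma_k$ over $B$ is $\sigma(\cdot|x_B)+o(1)$, uniformly in $B$. With (5), this gives $\gamma_k\to\sigma$.

Replacing $G_\sigma(x,\cdot)$ by $G_\sigma(x_B,\cdot)$ on each $B$ changes $\int\bar g^i_k$ by at most $2\alpha_k$. Lemma 3.2(a) therefore yields

$$\int\bar g^i_k\le4L\sqrt{(\log m)/q}+o(1)\le\frac{\epsilon}{2A}+o(1).$$

By Lemma 2.1, $\int g^i_k\le\epsilon$ for all large $k$. □

Theorem 4.1 allows a small fraction of the bins to have a large gap. The next result excludes this when no recommendation is rare.

**Theorem 4.2.** *[Uniform and Exact Equilibria] Let Assumption 2.1 hold and let $\epsilon,\delta\in(0,1/2]$. Let $\sigma$ be a stationary correlated equilibrium whose marginals satisfy $\sigma^i(a|x)\in\{0\}\cup[p,1]$ almost everywhere, for some $p>0$. There is a constant $C'=C'(\beta,K)$ such that the following holds whenever*

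$$d\ge\frac{C'}{p\,\epsilon^4}\log^2\frac{Nm}{p\epsilon\delta}.$$

*There are $\epsilon$-equilibria with rectangular bins and vanishing mesh that converge to some $\sigma'$ with $\|\sigma'(\cdot|x)-\sigma(\cdot|x)\|_1\le\delta$ almost everywhere. If $\sigma$ has margin $\epsilon$, they can be taken to be exact subjective Q-learning equilibria.*

*Proof.* Let $\zeta=\epsilon$ if $\sigma$ has margin $\epsilon$, and let $\zeta=0$ otherwise. Put

$$t=\frac{\epsilon}{4A},\qquad\delta'=\min\Big\{\frac\delta2,\frac{\epsilon}{24AL^2}\Big\}.$$

Choose powers of two $q$ and $n$, with $2q/p\le n<4q/p$, for which the failure probability in Lemma 3.2(b) is at most $\delta'$. One can take $q=O(\epsilon^{-2}\log(Nm/(p\epsilon\delta)))$, so $qn\le d$ for a suitable $C'$.

Repeat the preceding construction, choosing the $x_B$ where all hypotheses on $\sigma$ hold. Call a small cube *free* if its list violates the conclusion of Lemma 3.2(b), or if the average of $|\Phi-\Phi(x_B)|$ over it exceeds $\sqrt{\alpha_k}$. Cubes of the first kind fill at most a fraction $\delta'+o(1)$ of each $B$. Those of the second kind have total volume at most $\sqrt{\alpha_k}$.

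Keep the prescribed actions outside the free cubes. On the bins inside them, choose mixed actions with zero gap. Such a choice exists by Kakutani's theorem, as in Anonymous (n.d., Theorem 4.1), because the Q-functions depend continuously on these finitely many mixed actions. To check continuity, note that the invariant densities are bounded and equicontinuous. Along convergent policies, any uniform limit of them is invariant for the limiting policy, and uniqueness identifies it. The coefficients of (1), and hence its fixed point, are therefore continuous.

Pass to a subsequence with $\gamma_k\to\sigma'$. The bounds on the free cubes give $\|\sigma'(\cdot|x)-\sigma(\cdot|x)\|_1\le2\delta'$ almost everywhere. Subtracting the policy evaluation equations gives $\|G^i_{\sigma'}-G^i_\sigma\|_\infty\le2\delta'L^2$.

Define $\bar Q^i_k$ using $\sigma'$. Every bin fills at least a fraction $2^{-d}$ of its small cube. Hence, on a bin with prescribed action $a$ and for $a'\ne a$,

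$$\bar Q^i_k(x,a)-\bar Q^i_k(x,a')\le t-\zeta+4\delta'L^2+2^{d+1}\sqrt{\alpha_k}.$$

On free cubes $\bar g^i_k\le2L$. Thus $\int\bar g^i_k\le t+6\delta'L^2+o(1)$. By (3), uniformly over the prescribed bins,

$$Q^i_k(x,a)-Q^i_k(x,a')\le-\zeta+A(t+6\delta'L^2)+o(1)\le-\zeta+\epsilon/2+o(1).$$

For large $k$ all gaps are at most $\epsilon$, and they vanish if $\zeta=\epsilon$. □

## 5 Obstructions in Low Dimension and the Threshold

In the games constructed below, $f\equiv1$ and the costs do not depend on the state. Assumption 2.1 then holds with $K=\kappa=1$. Up to an additive constant, $Q^i(x,a)$ is the expected one-stage cost of $a$ given the bin of $x$. Probabilities refer to a uniform state $x$ and a joint action $U\sim\gamma(\cdot|x)$.

### 5.1 Many Agents

Let $H$ be a vector space over $\mathbb F_2$ with $n\ge4$ elements. The *coset game* has one agent for each element of $H$.

- Agent $0$ names an element $U^0\in H$.
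- An agent $h\ne0$ may name a coset $\{v,v+h\}$, at cost $0$ if it contains $U^0$ and $1$ otherwise. Alternatively, it may bet on an element $v$, at cost $\frac34-1_{\{U^0=v\}}$.
- The cost of agent $0$ is the fraction of the other agents who do not name a coset containing $U^0$.

Each agent has at most $3n/2$ actions. Call a joint action *consistent* if every $h\ne0$ names the coset containing $U^0$. Let $\mu_n$ be uniform on the $n$ consistent joint actions.

Under $\mu_n$, obedience costs $0$. A bet costs at least $1/4$ in expectation, another coset costs $1$, and a deviation of agent $0$ costs $(n-2)/(n-1)$. So $\mu_n$, played at every state, is a stationary correlated equilibrium with margin $1/4$.

The *aspect ratio* of a convex body is its diameter divided by its inradius. For convex bins we use the following bound on the conductance of the hit-and-run walk (Lovász & Vempala, 2006). Let $B\subset\mathbb R^d$ be a convex body with aspect ratio at most $R$. Draw $x$ uniformly from $B$, and draw $x'$ uniformly from the chord through $x$ in a uniformly random direction. Then, for an absolute constant $C_0$ and every measurable $S\subset B$,

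$$P(x\in S,\ x'\notin S)\ge\frac{\min\{P(x\in S),P(x\notin S)\}}{C_0dR}.\tag{6}$$

**Theorem 5.1.** *[Obstruction for the Coset Game] Consider a mean $\epsilon$-equilibrium of the coset game on $[0,1]^d$, of any mesh. Let $\eta$ be the probability of an inconsistent joint action. Then*

$$\frac14-\epsilon-2\eta\le\Lambda\Big(\frac2{n-1}+4\eta\Big),\tag{7}$$

*where $\Lambda=d$ if the bins are rectangular, and $\Lambda=C_0dR$ if they are convex with aspect ratio at most $R$.*

*Proof.* Let $W(x)$ be a most likely action of agent $0$ at $x$. Given $x$, the other actions are independent of $U^0$, and they are consistent with at most one value of $U^0$. Hence $P(U^0\ne W(x))\le\eta$.

For every bin of every agent $h\ne0$, draw one action independently from the policy on that bin. Let $\mathcal E$ be the set of states $x$ where the drawn actions are not consistent with $W(x)$. Its expected volume is at most $2\eta$. Fix a draw with $|\mathcal E|\le2\eta$. Then

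$$x,x'\notin\mathcal E\ \text{ and }\ x'\in B^h(x)\quad\Longrightarrow\quad W(x)+W(x')\in\{0,h\}.\tag{8}$$

*The function $W$ varies within bins.* The expected cost of agent $h\ne0$ is at least $-\eta$. Comparing it with the best bet on each bin gives

$$E\max_vP(U^0=v\mid B^h(x))\le\tfrac34+\epsilon+\eta.$$

So if $\tilde x_h$ is uniform on $B^h(x)$, then

$$P\big(W(\tilde x_h)\ne W(x)\big)\ge\tfrac14-\epsilon-2\eta.\tag{9}$$

*Along one line, it varies for few agents.* Fix a direction. Let $x_h$ be uniform on the chord of $B^h(x)$ through $x$ in that direction. Each $x_h$ is marginally uniform on $\mathbb X$. Call $h$ *active* if $x,x_h\notin\mathcal E$ and $W(x_h)\ne W(x)$.

Suppose that $h$ and $h'$ are active and that $x_h$ lies between $x$ and $x_{h'}$. By convexity, $x_h\in B^{h'}(x)$. By (8), $W(x)+W(x_h)$ equals both $h$ and $h'$, so $h=h'$. Thus at most one agent is active on each side of $x$, and

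$$\frac1{n-1}\sum_{h\ne0}P\big(W(x_h)\ne W(x)\big)\le\frac2{n-1}+4\eta.\tag{10}$$

*Comparison.* In a box, one can pass from $x$ to $\tilde x_h$ by resampling the $d$ coordinates in turn, and every intermediate point is uniform. So the left side of (9) is at most the sum of $P(W(x_h)\ne W(x))$ over the $d$ axis directions. Averaging over $h$ and using (10) proves (7) with $\Lambda=d$.

In a convex bin, sum (6) over the level sets of $W$ and use $\min\{s,1-s\}\ge s(1-s)$. The left side of (9) is then at most $C_0dR$ times the average of $P(W(x_h)\ne W(x))$ over all directions. Again (10) applies. □

Fix $\beta$, $K\ge1$ and $\epsilon$. Call a dimension $d$ *universal for $m$ actions* if the following holds in every game on $[0,1]^d$ that satisfies Assumption 2.1, has any number of agents, and has at most $m$ actions per agent: each stationary correlated equilibrium is a limit of mean $\epsilon$-equilibria with rectangular bins and vanishing mesh.

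**Theorem 5.2.** *[Dimension Threshold] Let $0<\epsilon\le1/8$. Every $d\ge C\epsilon^{-4}m\log^2m$ is universal for $m$ actions, and no $d\le m/64$ is.*

*Proof.* The first claim is Theorem 4.1. For the second we may assume $m\ge64$. Let $n$ be the largest power of two with $3n/2\le m$. Then $n>m/3$, and so $n-1>m/4$. If mean $\epsilon$-equilibria with rectangular bins converge to $\mu_n$, then $\eta\to0$. Now (7) gives $1/8\le2d/(n-1)$, so $d>m/64$. □

**Remark 5.1.** The lower bound applies in particular to $\epsilon$-equilibria and to exact equilibria. By (7), dimension of order $m$ remains necessary if $\mu_n$ need only be reproduced up to total variation $O(1/m)$. We do not prove a linear bound when a constant error in the outcome is allowed.

### 5.2 Two Agents

The preceding argument needs many agents. For two agents we show that overlapping boxes force four-cycles in the support of play. This is a measure-theoretic relative of the sparsity of intersection graphs of planar curves without four-cycles (Fox & Pach, 2010).

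Let $\mathcal A$ and $\mathcal B$ be finite partitions of $[0,1]^D$ into boxes. Let the label $a(\cdot)$ be constant on the boxes of $\mathcal A$, and $b(\cdot)$ on those of $\mathcal B$. Put $\chi_1=P(b(\tilde x)=b(x))$, where $x$ is uniform and $\tilde x$ is uniform on the $\mathcal A$-box of $x$. Define $\chi_2$ symmetrically.

**Lemma 5.1.** *Let $\mathcal R$ be a set of pairs of labels that contains no product of two two-element sets. If $\chi_1,\chi_2\le\frac18(2^{13}D^4)^{-D}$, then the set $\mathcal E=\{x:(a(x),b(x))\notin\mathcal R\}$ has volume $\eta\ge2^{-30}D^{-12}$.*

*Proof.* Put $M=32D$, $\theta=1/(32D^2)$ and $\tau=1/(8D)$. Cut each side of each box into $M$ equal parts, which gives $M^D$ *pieces* per box. Call $x$ *interior* if neither of its two pieces touches the boundary of its box. The remaining points have volume at most $4D/M=1/8$.

Let $I_j(x)$ and $J_j(x)$ be the chords through $x$, parallel to axis $j$, of its $\mathcal A$-piece and its $\mathcal B$-piece. Let $\ell_j(x)$ and $\ell'_j(x)$ be their lengths if $x$ is interior, and $0$ otherwise.

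*Step 1: chords that are no shorter.* If $Z,Z'$ are independent real variables with the same law, the event $P(Z'\ge Z\mid Z)<2\theta$ has probability at most $2\theta$. Apply this on each chord. Outside a set of volume at most $2D^2\cdot2\theta=1/8$, we obtain, for all axes $j$ and $l$,

$$P_{x'\in I_j(x)}\big(\ell'_l(x')\ge\ell'_l(x)\big)\ge2\theta,\qquad P_{x''\in J_l(x)}\big(\ell_j(x'')\ge\ell_j(x)\big)\ge2\theta.\tag{11}$$

*Step 2: labels vary along some axis.* We claim that, outside a set of volume at most $1/2$, there are axes $j$ and $l$ with

$$P_{x'\in I_j(x)}\big(b(x')=b(x)\big)<\theta,\qquad P_{x''\in J_l(x)}\big(a(x'')=a(x)\big)<\theta.\tag{12}$$

Consider the level sets of $b$ within $\mathcal A$-pieces. The relative volume of the level set containing $x$ has expectation at most $M^D\chi_1$. By Markov's inequality, the level sets of relative volume at least $(\tau\theta)^D$ cover volume at most $\chi_1(M/(\tau\theta))^D\le1/8$.

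Let $S$ be any other level set. Let $T_0$ consist of the points of $S$ where the first inequality in (12) fails for every $j$. For $j=1,\dots,D$, let $T_j$ consist of those $x\in T_{j-1}$ for which $T_{j-1}$ fills at least a fraction $\tau\theta$ of $I_j(x)$.

On a chord parallel to axis $j$ that meets $T_{j-1}\setminus T_j$, the set $S$ has density at least $\theta$ and $T_{j-1}$ has density below $\tau\theta$. Hence $|T_{j-1}\setminus T_j|\le\tau|S|$.

Moreover, $T_D$ is empty. Otherwise, start at one of its points and resample coordinates $D,D-1,\dots,1$ within the piece. The final point is uniform on the piece, and it lies in $T_0\subset S$ with probability at least $(\tau\theta)^D$. This contradicts the choice of $S$.

So $|T_0|\le D\tau|S|=|S|/8$. The first inequality in (12) can therefore be met outside volume $1/4$. The second is symmetric, and the claim follows.

*Step 3: closing a rectangle.* The interior points satisfying (11) and (12) have volume at least $1/4$. At such a point the axes in (12) differ. Otherwise the shorter of the two chords would lie in both boxes of $x$, and both labels would be constant on it. Fix a pair $j\ne l$ that serves a set of such points of volume at least $1/(4D^2)$.

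Draw $x$ uniformly from the cube. Draw $x'\in I_j(x)$ and $x''\in J_l(x)$ independently and uniformly, and put $z=x'+x''-x$. With probability at least $\theta^2/(4D^2)=2^{-12}D^{-6}$,

$$b(x')\ne b(x),\quad a(x'')\ne a(x),\quad\ell'_l(x')\ge\ell'_l(x)>0,\quad\ell_j(x'')\ge\ell_j(x)>0.$$

In this event $x''$ is interior, and $z$ differs from it by at most $\ell_j(x'')$ along axis $j$. Hence $a(z)=a(x'')$. Likewise $b(z)=b(x')$. The label pairs of $x,x',x'',z$ thus form a product of two two-element sets, so one of these four points lies in $\mathcal E$.

Each of $x,x',x''$ is uniform. Given $x$ and $x''$, the point $z$ is uniform on a segment through $x''$ parallel to axis $j$. So $P(z\in\mathcal E)\le\int\mathcal M_j1_{\mathcal E}$, where $\mathcal M_j$ is the uncentered maximal operator along that axis. The Hardy–Littlewood inequality $|\{\mathcal M_j1_{\mathcal E}>s\}|\le2\eta/s$ bounds this integral by $3\sqrt\eta$. Therefore

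$$2^{-12}D^{-6}\le3\eta+3\sqrt\eta\le6\sqrt\eta,$$

which proves the lemma. □

Let $n$ be a power of two. In the *incidence game*, agent 1 may name a point of $\mathbb F_n^2$, and agent 2 may name a nonvertical line. Naming costs $0$ if the other agent names an incident object, and $1$ otherwise. Either agent may instead bet on an object of the other, at cost $2/n-1$ if that object is named and $2/n$ otherwise. Each agent has $m=2n^2$ actions.

Under the uniform law on incident pairs, each agent regards the other's object as uniform over $n$ possibilities. Obedience costs $0$, a bet costs at least $1/n$, and naming another object costs at least $1-1/n$. This law is therefore a strict correlated equilibrium.

**Theorem 5.3.** *[No Fixed Dimension Suffices for Two Agents] Let $D=d+2$ and $n\ge32(2^{13}D^4)^D$. In every mean $(1/n)$-equilibrium of the incidence game on $[0,1]^d$ with rectangular bins, the joint action fails to be an incident pair with probability greater than $1/(2n)$.*

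*Proof.* Suppose that the failure probability $\eta$ is at most $1/(2n)$. Add one coordinate for each agent's private randomization, and split each bin along its owner's new coordinate according to its mixed action. The actions become labels on two box partitions of $[0,1]^D$. Each agent's conditional law of the other's action is unchanged.

The expected cost of agent 1 is at least $-\eta$. Comparison with the best bet gives

$$E\max_{\text{lines }v}P(U^2=v\mid B^1(x))\le3/n+\eta.$$

Agent 2 bets with probability at most $\eta$. Hence $\chi_1\le3/n+2\eta\le4/n$, and likewise $\chi_2\le4/n$. Two distinct points lie on at most one common line, so Lemma 5.1 applies to the incidence relation. It gives $\eta\ge2^{-30}D^{-12}>1/(2n)$, a contradiction. □

**Examples.**

- **Irrelevant Features.** Appending independent uniform coordinates to the state preserves Assumption 2.1, its constants, and every stationary correlated equilibrium. By Theorem 4.1, enough such features make each of these equilibria a limit of mean $\epsilon$-equilibria with rectangular bins. The features affect neither the costs nor the original dynamics.

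- **Large Populations.** For binary actions and fixed $\beta,K,\epsilon$, one dimension is universal for every number of agents, although there are $2^N$ joint actions.

- **The Coset Game.** Let $d=n-1$, with one binary digit $t_h$ for each $h\ne0$. Agent $0$ reads all digits and names $\sum_ht_hh$. Agent $h$ reads all digits except $t_h$ and names the resulting coset. This is an exact equilibrium with outcome $\mu_n$. By (7), the least dimension in which boxes can achieve this lies between $(n-1)/8$ and $n-1$.

- **Convex Bins.** The boxes in Theorem 4.1 have aspect ratio at most $4\sqrt d$. Suppose that all convex bins with this bound are allowed, such as well-shaped Voronoi cells. By Theorem 5.1, the threshold for fixed $\epsilon\le1/8$ is still polynomial: it lies between $\Omega(m^{2/3})$ and $O(m\log^2m)$.

## 6 Conclusion

Under Assumption 2.1, at a fixed small mean tolerance and with the number of agents unrestricted, rectangular bins support every stationary correlated equilibrium once the state dimension is of order $m\log^2m$. They fail to do so below a constant multiple of $m$. In high dimension, therefore, requiring the agents' bins to be small and nearly cubical excludes no correlated equilibrium.

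We leave open the logarithmic factors and the dependence on the tolerance. For two agents, our lower and upper bounds are exponentially far apart. Our partitions need not be product grids or decision trees, and we do not know whether trees suffice. The case of convex bins with unrestricted aspect ratio is also open.

## References

P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. M. Prabhakaran, and M. A. Rehan. Secure non-interactive reduction and spectral analysis of correlations. In *EUROCRYPT*, 2022.

Anonymous. Agentic subjective Q-learning equilibrium. Manuscript under double-blind review, n.d.

R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

Y. Babichenko, S. Barman, and R. Peretz. Simple approximate equilibria in large games. In *ACM Conference on Economics and Computation*, 2014.

G. D. Cohen, P. Godlewski, and F. Merkx. Linear binary code for write-once memories. *IEEE Transactions on Information Theory*, 32(5):697–700, 1986.

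M. D'Andrea and B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840, 2026.

J. Fox and J. Pach. A separator theorem for string graphs and its applications. *Combinatorics, Probability and Computing*, 19(3):371–390, 2010.

V. Gruslys, I. Leader, and T. S. Tan. Tiling with arbitrary tiles. *Proceedings of the London Mathematical Society*, 112(6):1019–1039, 2016.

A. Hamed, J. R. Marden, and J. S. Shamma. Learning empirical evidence equilibria under weak environmental coupling. arXiv:2605.17848, 2026.

A. Kajii and S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 65(6):1283–1309, 1997.

A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM Conference on Electronic Commerce*, 2003.

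L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 35(4):985–1005, 2006.

A. S. Nowak and T. E. S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*, 17(3):519–526, 1992.

N. Saldi, G. Arslan, and S. Yüksel. General-sum Markov games with Borel spaces: Existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805, 2024 (revised version).

B. Yongacoglu, G. Arslan, and S. Yüksel. Mean-field games with finitely many players: Independent learning and subjectivity. *Journal of Machine Learning Research*, 25(419):1–69, 2024.
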